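\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dv}{\mathsf{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Secret Key Generation from Correlated Sources and a Quantum Link: An Exponential Gain over Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two-way public discussion is unlimited, a classical secure link adds exactly one bit of secret key for each bit it carries, whatever the correlated sources are. We show that a link which carries qubits can add far more, even though the sources are classical. For every large power of two $\ell$, we construct a source, on very large finite alphabets, whose secret key capacity is at most $6$ bits without the link and at least $\ell/6$ bits with $600\log\ell$ qubits per source symbol. We also embed this source in a quantum state whose purification is held by the eavesdropper. It follows that one maximally entangled qubit pair, independent of the state, can raise the distillable key from an arbitrarily small value to an arbitrarily large one. For classical sources whose capacity is exactly zero, and for degraded sources, we prove that a qubit adds exactly one bit.
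\end{abstract}

\section{Introduction}
In the source model of Ahlswede and Csisz\'ar \cite{AC} and Maurer \cite{Maurer}, Alice and Bob turn correlated observations into a key by talking in public, while Eve listens and has an observation of her own. Csisz\'ar and Narayan \cite{CN} treated one-way discussion of limited rate, and a wiretap channel took the place of the public channel in \cite{PER}. Cao and Kang \cite{CK} found the capacity when Alice has both a public link and a secure link to Bob. They compared it with the separation-based scheme, which spends the secure link on distributing a fresh key, and found that one secure bit can be worth more than one bit of key.

That gain requires the public rate to be scarce. Once the public rate reaches $H(X|Y)$, the rate constraints of \cite{CK} are vacuous and separation is optimal. Separation is also optimal under unlimited two-way discussion, since revealing a bit to Eve costs at most one bit of key \cite{RW,CEH}. However, an unconditionally secure link is often built on a quantum channel. The separation-based scheme then runs quantum key distribution on the link and processes the sources independently. As the sources are classical, public messages are free, and a qubit alone gives at most one bit of key, it is natural to expect that nothing is lost.

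In this paper, we show that the loss can be exponential in the rate of the link. We construct sources of capacity at most $6$ from which $O(\log \ell)$ qubits extract $\ell/6$ secret bits. The upper bound covers all block lengths and any number of rounds. We then carry the effect over to the distillable key $K_D$ of bipartite quantum states, and show that $K_D(\rho\otimes\Phi)-K_D(\rho)$ is unbounded when $\Phi$ is a single ebit (a maximally entangled qubit pair). We also prove that a classical source of zero capacity gives no such gain. In particular, ebits do not release the bound information found in \cite{PGR}.

We know of no earlier example in which an ebit adds more than one bit of key under unlimited discussion. The closest results are of two kinds. Locking of the two-way key rate, a question left open in \cite{CEH}, was recently reported with one classical bit \cite{Lock}. Such a bit has to be correlated with the source, whereas our link is independent of it. Exponential savings of quantum over classical communication go back to Raz \cite{Raz}, but they do not by themselves limit parties whose classical communication is free. We bridge this gap by giving Eve a table of candidates for each source symbol, so that a long discussion of a symbol lets her identify it.

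Several ingredients are borrowed. A source in which a hidden pointer selects one of many strings appears in \cite{BGGS}. We hide the pointer with Aaronson's Forrelation distribution \cite{Aar} and recover it by the query simulation of \cite{BCW}. The converse adapts the density-restoring partitions of \cite{GLMWZ,GPW}, and it ends with a comparison to a conditionally independent source, as in \cite{TW}. The tools for the other two theorems are credited in the appendices.

\section{System Model and Main Result}
Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$, drawn i.i.d.\ from a distribution $P_{XYZ}$ on finite alphabets. Logarithms are to base two, and $h_2$ is the binary entropy. An $(n,q)$ protocol has finitely many rounds, in a public order. In each round, one party applies a quantum operation to its finite-dimensional registers, depending on its source sequence and the messages so far. It then announces a classical message or sends a qubit over a noiseless link to which Eve has no access. The parties start without entanglement and send $q$ qubits in total. The public transcript $\Pi$ may be of any finite length. At the end, Alice outputs $K$ and Bob outputs $K'$.

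A key rate $R_K$ is achievable at link rate $R$ if there are protocols with $n\to\infty$ and keys of $\lfloor nR_K\rfloor$ bits such that
\begin{equation}
\Pr\{K\ne K'\}\to0,\qquad \frac1nH(K|Z^n,\Pi)\to R_K,\qquad \limsup\frac qn\le R .
\end{equation}
Let $C_q(R)$ be the supremum of these rates. Let $C_c(R)$ be the same quantity when the link carries classical bits, and let $C$ be the capacity without a link. Repeating a protocol and applying the one-way scheme of \cite{AC} to its outputs gives
\begin{equation}\label{eq:AC}
nC_q(q/n)\ge H(K|Z^n,\Pi)-H(K|K'),
\end{equation}
with $nC$ on the left if no link is used. Publishing the contents of a classical link lowers the right side by at most their length. Together with the separation-based scheme, this gives the known identity \cite{RW,CEH}
\begin{equation}\label{eq:classical}
C_c(R)=C+R .
\end{equation}
Clearly $C_q(R)\ge C_c(R)$. Our main theorem shows how large the difference can be.

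\begin{Theorem}\label{th:main}
For every sufficiently large power of two $\ell$, there is a finite-alphabet source with
\begin{equation}
C\le C_q(\ell^{-3})\le 6\qquad\text{and}\qquad C_q(600\log\ell)\ge \ell/6 .
\end{equation}
\end{Theorem}

For a bipartite state $\rho$, let $K_D(\rho)$ be the key rate per copy under local operations and two-way public discussion, when Eve holds a purification and the error vanishes in trace distance \cite{CEH}. A state is PPT if its partial transpose is positive semidefinite.

\begin{Theorem}\label{th:ppt}
For every sufficiently large power of two $\ell$, there is a finite-dimensional PPT state $\rho$ with $K_D(\rho)\le7$ and $K_D(\rho\otimes\Phi^{\otimes 600\log\ell})\ge\ell/6$.
\end{Theorem}

\begin{Corollary}\label{co:eps}
For every $\epsilon\in(0,1)$, there is a finite-alphabet source with $C\le\epsilon$ and $C_q(\epsilon)\ge1/\epsilon$. There is also a finite-dimensional PPT state with $K_D(\rho)\le\epsilon$ and $K_D(\rho\otimes\Phi)\ge1/\epsilon$.
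\end{Corollary}

For classical sources, the condition $C\le\epsilon$ cannot be strengthened to $C=0$.

\begin{Theorem}\label{th:zero}
If a source $Q_{XYZ}$ has zero capacity, then every source $P_{XYZ}$ on the same alphabets satisfies $C_q(R)\le D(P_{XYZ}\|Q_{XYZ})+R$. In particular, $C_q(R)=C+R$ whenever $C=0$ or $C=I(X;Y|Z)$. The latter case includes the degraded sources $X\to Y\to Z$.
\end{Theorem}

Sections \ref{se:conv} and \ref{se:ach} prove Theorem \ref{th:main}, and the appendices prove the other statements.

\subsection*{The source}
Throughout, $\ell$ is sufficiently large, and
\begin{equation}
m=44\log\ell,\quad N=2^m=\ell^{44},\quad b=104\log\ell,\quad c=\ell^3,\quad d=\ell^7,\quad \beta=\ell^{-3}.
\end{equation}
Let $\mathsf H_{rs}=N^{-1/2}(-1)^{r\cdot s}$ for $r,s\in\mathbb F_2^m$, and let $\varphi$ be a standard Gaussian vector indexed by $\mathbb F_2^m$. For $t\in\mathbb F_2^m$, let $\nu_t$ be the density, relative to the uniform law on $\{\pm1\}^{2N}$, of the $2N$ signs
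\begin{equation}\label{eq:signs}
\zeta'_r=\sgn\varphi_r,\qquad \zeta''_s=(-1)^{s\cdot t}\sgn(\mathsf H\varphi)_s .
\end{equation}
Put $\nu=N^{-1}\sum_t\nu_t$. The next lemma is a form of the almost $d$-wise independence shown in \cite{Aar}.

\begin{Lemma}\label{le:cube}
On every subcube that fixes at most $d$ signs, the mean of $\nu_t$ is within $2\ell^{-8}$ of $1$.
\end{Lemma}
\begin{proof}
The $d'\le d$ underlying Gaussian variables have unit variances and covariances of absolute value at most $N^{-1/2}$. The eigenvalues of their covariance matrix therefore lie in $[1-\delta,1+\delta]$, where $\delta=d/\sqrt N$. Put $\kappa=((1+\delta)/(1-\delta))^{d/2}$. Their joint density is at most $\kappa$ times that of $\mathcal N(0,(1+\delta)\id)$ and at least $\kappa^{-1}$ times that of $\mathcal N(0,(1-\delta)\id)$. So each orthant has probability between $\kappa^{-1}2^{-d'}$ and $\kappa2^{-d'}$. Finally, $d\delta=\ell^{-8}$ gives $\kappa\le1+2\ell^{-8}$.
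\end{proof}

For blocks $x,y\in\mathbb F_2^{b+1}$, let $\gamma(x,y)=(-1)^{x_0+y_0+x_1y_1+\dots+x_by_b}$. For arrays $u,v$ with one block in each of $2N$ \emph{positions}, let $\zeta(u,v)=(\gamma(u_j,v_j))_{j\le 2N}$. A source symbol is built from three independent parts:
\begin{enumerate}
\item A uniform \emph{pointer} $T\in\mathbb F_2^m$, and arrays $(U,V)$ that have density $\nu_T(\zeta(u,v))$ relative to the uniform law.
\item Independent uniform strings $A_t\in\{0,1\}^\ell$, $t\in\mathbb F_2^m$. We write $A=(A_t)_t$.
\item A set $B\subset\mathbb F_2^m$. We fix a partition of $\mathbb F_2^m$ into pairs, and $B$ contains one member of each pair, chosen by independent fair coins.
\end{enumerate}
Put $S=A_T$ and $W=(U,V,B)$. Form a table $(W^s)_{s\in\{0,1\}^\ell}$ in which $W^S=W$ and the other entries are fresh independent samples from $P_{W|T}$. The observations are
\begin{equation}
X=(A,U),\qquad Y=\big(B,(A_t)_{t\in B},V\big),\qquad Z=\big(T,(A_t)_{t\ne T},(W^s)_s\big).
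\end{equation}
We use two properties of this source.
\begin{itemize}
\item[(S1)] The string $S$ is uniform and independent of $Z$, and $(S,Z)$ determines $(A,W)$. Indeed, given $(T,A)$, all table entries are i.i.d.\ with law $P_{W|T}$.
\item[(S2)] Given $T$ and the pairs $(U_j,V_j)$ in any fixed set of positions, the remaining blocks of $U$ are independent and uniform. The same holds for $V$. Indeed, the positions are independent given $(T,\zeta)$, and each row and column of $\gamma$ is balanced.
\end{itemize}

\section{The Converse}\label{se:conv}
We show that every $(n,q)$ protocol with $q\le2\beta n$ and keys of at most $\ell n$ bits satisfies
\begin{equation}\label{eq:goal}
H(K|Z^n,\Pi)-H(K|K')\le 6n .
\end{equation}
This gives $C_q(\beta)\le6$. Otherwise, truncating the keys would give an achievable rate in $(6,\ell]$, which contradicts \eqref{eq:goal} by Fano's inequality. Both sides of \eqref{eq:goal} are additive under independent repetition. We may thus assume that the protocol is a repetition of one fixed protocol, that $n$ is as large as needed, and that $\beta n$ is an integer.

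In this section, $A,B,S,T,U,V,W$ denote sequences of length $n$. The index $i$ and the sets $F,G,J\subseteq[n]$ refer to source symbols, and $\zeta_i=\zeta(U_i,V_i)$. For each $i$, we draw a \emph{false pointer} $T_i'$ uniformly from the complement of $B_i$, with fresh randomness. The plan is to show that Eve knows almost all symbols in a set $G$, while outside $G$ the true and false pointers are nearly interchangeable. An eavesdropper who misses only the strings at the false pointers knows every string that Bob knows.

\subsection{Preliminaries}
By teleportation, we replace the link with $q$ initial ebits. The extra public bits are uniform and independent of $(X^n,Y^n,Z^n,\Pi,K,K')$, and we include them in $\Pi$. For fixed $(x^n,y^n)$, the outcome $(\pi,k,k')$ then corresponds to a positive operator $O^{\pi,k}_{x^n}\otimes \tilde O^{\pi,k'}_{y^n}$ on the ebits, and these operators sum to $\id$. Put $f^{\pi,k}(x^n)=2^{-q}\Tr O^{\pi,k}_{x^n}$ and $g^{\pi,k'}(y^n)=2^{-q}\Tr \tilde O^{\pi,k'}_{y^n}$. Since $\Phi^{\otimes q}\le\id$, all $(x^n,y^n)$ satisfy
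\begin{equation}\label{eq:product}
P(\pi,k,k'|x^n,y^n)\le4^qf^{\pi,k}(x^n)g^{\pi,k'}(y^n),\qquad \sum_{\pi,k,k'}f^{\pi,k}(x^n)g^{\pi,k'}(y^n)=1 .
\end{equation}
The \emph{product experiment} $P^*$ has the same source, but draws $(\Pi,K,K')$ from the kernel $fg$. Thus $P\le4^qP^*$ jointly for all variables defined below. Entropies and expectations refer to $P$ unless stated otherwise.

If $M=(M_1,\dots,M_n)$ is i.i.d.\ and a variable $\Xi$ determines a set $J$, define the conditional divergence
\begin{equation}
\Dv(M_J|\Xi)=\Ex\log\frac{P(M_J|\Xi)}{\prod_{i\in J}P(M_i)} .
\end{equation}
By data processing, it does not increase when we keep only a component of each $M_i$, or shrink $J$ to a subset determined by $\Xi$. Nor does it increase when we replace $\Xi$ by a function of $\Xi$ that determines $J$. Adjoining a variable $\Xi'$ to $\Xi$ increases it by at most $H(\Xi'|\Xi)$.

\subsection{The symbols that Eve identifies}
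Regard $f^\pi=\sum_kf^{\pi,k}$ as a function of $(A,U)$, and $g^\pi=\sum_{k'}g^{\pi,k'}$ as a function of $(A,V,B)$. Let $f^\pi_J$ be the average of $f^\pi$ over uniform $U_{J^c}$, and let $g^\pi_J$ be the average of $g^\pi$ over uniform $(V,B)_{J^c}$. With a fixed rule for ties, define
\begin{equation}\label{eq:F}
F_1=\arg\max_J2^{-c|J|}f^\Pi_J(A,U),\qquad F_2=\arg\max_J2^{-c|J|}g^\Pi_J(A,V,B),\qquad F=F_1\cup F_2 .
\end{equation}
Both maxima are positive almost surely, by \eqref{eq:product}.

\begin{Lemma}\label{le:decode}
There is a function $\hat S$ of $(Z^n,\Pi,F_1,F_2)$ with $\Ex|\{i\in F:\hat S_i\ne S_i\}|\le5n\ell^{-2}$.
\end{Lemma}
\begin{proof}
For each of the $2^{\ell n}$ values $s$ of $S$, let $A[s]$ and $U[s]$ be the values that $Z^n$ assigns to $A$ and $U$ if $S=s$. Call $s$ admissible if $f^\Pi_{F_1}(A[s],U[s])>0$ and
\begin{equation}
f^\Pi_{F_1}(A[s],U[s])\ge2^{c|J|}f^\Pi_{F_1\setminus J}(A[s],U[s])\quad\text{for all }J\subseteq F_1 .
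\end{equation}
The true $S$ is admissible by \eqref{eq:F}. Condition on $(A,T,W,\Pi)$, fix $s$, and let $J=\{i\in F_1:s_i\ne S_i\}$. Then $A[s]$ and $U[s]_{F_1\setminus J}$ are fixed, while $U[s]_J$ comes from fresh table entries and is uniform by (S2). Hence $f^\Pi_{F_1\setminus J}(A[s],U[s])$ is the conditional mean of $f^\Pi_{F_1}(A[s],U[s])$. By Markov's inequality, $s$ is admissible with probability at most $2^{-c|J|}$.

By the union bound, except with probability $2^{-\ell n}$, every admissible $s$ has fewer than $2\ell n/c$ errors in $F_1$. Use the first admissible $s$ on $F_1$, and treat $F_2$ in the same way. The expected number of errors is at most $4\ell n/c+2n2^{-\ell n}\le5n\ell^{-2}$.
\end{proof}

Put $\Xi_0=(A,\Pi,F_1,F_2,W_F)$ and $\Xi=(\Xi_0,K,K',T')$.

\begin{Lemma}\label{le:cost}
$\Dv(W_{F^c}|\Xi)\le3cn$.
\end{Lemma}
\begin{proof}
For a value $\xi_0$ of $\Xi_0$, put $r(\xi_0)=P(a)\big(\prod_{i\in F}P(w_i)\big)f^\pi_{F_1}g^\pi_{F_2}$, where both functions are evaluated at the values listed in $\xi_0$. Averaging the identity in \eqref{eq:product} gives $\sum_\pi f^\pi_{J}g^\pi_{J'}=1$ for all fixed $J,J'$. So $\sum_{\xi_0}r(\xi_0)\le4^n$. Comparison with $J=[n]$ in \eqref{eq:F} gives $f^\Pi g^\Pi\le2^{2cn}f^\Pi_{F_1}g^\Pi_{F_2}$. By \eqref{eq:product} and Jensen's inequality,
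\begin{equation}
\Dv(W_{F^c}|\Xi_0)\le2q+2cn+\Ex\log\frac{r(\Xi_0)}{P(\Xi_0)}\le2q+2cn+2n .
\end{equation}
Adjoining $(K,K',T')$ adds at most $(2\ell+m)n$.
\end{proof}

\subsection{Refining the transcript}
In the product experiment,
\begin{equation}\label{eq:rect}
P^*(\Xi=\xi|U=u,V=v)=f_\xi(u)g_\xi(v).
\end{equation}
Here $f_\xi(u)$ is $P(a)f^{\pi,k}$ times the indicator that $F_1$ and $u_F$ agree with $\xi$. The function $g_\xi(v)$ is the mean over $(B,T')$ of $g^{\pi,k'}$ times the indicator that $F_2$, $(v,B)_F$ and $T'$ agree with $\xi$.

Let $\kappa_n$ be the largest ratio of total mass to least positive value among the nonzero functions $f_\xi,g_\xi$, and put $\sigma=4(1+\ln\kappa_n)$. The protocol is a repetition of a fixed one, so all these positive values are at least $2^{-O(n)}$. Hence $\sigma=O(n)$, with a constant that depends on $\ell$ and the fixed protocol.

We run the following deterministic procedure on $(\Xi,U,V)$. It keeps two functions, initially $f_\xi$ and $g_\xi$. To \emph{open} a position is to record the two blocks in it and restrict both functions to these values. Initially, the positions of the symbols in $F$ are open. A \emph{heavy value} of either function is an assignment of blocks to a nonempty set $I$ of unopened positions that carries more than a fraction $\sigma2^{-b|I|}$ of its mass. While a heavy value exists, take the first one in a fixed order, and record whether the actual array has this value.
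\begin{itemize}
\item If it does not (a \emph{miss}), set the function to zero on the arrays that have the value.
\item If it does (a \emph{hit}), open $I$. Then open all positions of every symbol that has more than $d$ open positions.
\end{itemize}
Each step shrinks a support or opens a position, so the procedure stops. Let $L$ consist of $\Xi$ and the record, and let $G\supseteq F$ be the set of completely open symbols. If $L=\lambda$, denote the final functions by $f_\lambda,g_\lambda$. Every step restricts to a product set, so \eqref{eq:rect} also holds with $L,\lambda$ in place of $\Xi,\xi$.

\begin{Lemma}\label{le:few}
$\Ex|G\setminus F|\le4n\ell^{-4}$.
\end{Lemma}
\begin{proof}
Let $\mathsf h$ be the sum of $|I|$ over all hits, so that $|G\setminus F|\le\mathsf h/d$. Consider the initial state, or a state just after a hit, with current functions $f,g$. Draw $(u,v)$ from the source law conditioned only on the open values. Let $\Psi$ be the mean of the variable that equals $2^{\mathsf h'}$ if $f(u)g(v)>0$ and zero otherwise, where $\mathsf h'$ counts future hits only. We prove $\Psi\le2$ by induction on the number of unopened positions.

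The tests up to the next hit follow a fixed sequence, with sets $I_1,I_2,\dots$. Let $p_r$ be the fraction of the current mass involved in test $r$. A miss multiplies that mass by $1-p_r\le e^{-p_r}$. For each of the two functions, the mass is positive before its last test, so its fractions sum to at most $1+\ln\kappa_n=\sigma/4$. As $p_r>\sigma2^{-b|I_r|}$, we obtain $\sum_r2^{-b|I_r|}\le1/2$. By (S2), the value in test $r$ has probability $2^{-(b+1)|I_r|}$. The induction hypothesis gives
\begin{equation}
\Psi\le1+\sum_r2^{-(b+1)|I_r|}\cdot2^{|I_r|}\cdot2\le2 .
\end{equation}
At the initial state, Jensen's inequality now yields $\Ex\,\mathsf h\le1+\Dv((U,V)_{F^c}|\Xi)$. By Lemma \ref{le:cost}, this is at most $4cn$.
\end{proof}

Let $\langle\cdot\rangle_\lambda$ denote the mean when $u$ and $v$ are independent, with laws proportional to $f_\lambda$ and $g_\lambda$.

\begin{Lemma}\label{le:fourier}
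For every $\lambda$, every $J\subseteq G^c$ and all $t_i\in\mathbb F_2^m$,
\begin{equation}
\Big|\Big\langle\prod_{i\in J}\big(\nu_{t_i}(\zeta_i)-1\big)\Big\rangle_\lambda\Big|\le\sigma\ell^{-7|J|}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $I$ be a set of unopened positions. No heavy value remains, so the laws of $u_I$ and $v_I$ have Euclidean norms at most $(\sigma2^{-b|I|})^{1/2}$. The matrix $\gamma$ has operator norm $2^{1+b/2}$. Therefore
\begin{equation}\label{eq:char}
\Big|\Big\langle\prod_{j\in I}\gamma(u_j,v_j)\Big\rangle_\lambda\Big|\le\sigma\eta^{|I|},\qquad \eta=2^{1-b/2}=2\ell^{-52}.
\end{equation}
A symbol $i\notin G$ has at most $d$ open positions, and its signs there are fixed. Expand $\nu_{t_i}-1$ as a multilinear polynomial in the other signs. By Lemma \ref{le:cube}, the constant coefficient has absolute value at most $2\ell^{-8}$. Every other coefficient is bounded by the mean of $|\nu_{t_i}-1|$ on the subcube, which is at most $3$. Multiplying the expansions and applying \eqref{eq:char} gives the bound
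\[
\sigma\big[2\ell^{-8}+3((1+\eta)^{2N}-1)\big]^{|J|}.
\]
Since $2N\eta=4\ell^{-8}$, the bracket is at most $17\ell^{-8}\le\ell^{-7}$.
\end{proof}

\subsection{The pointers remain hidden}
For a fixed set $J$, let $Q^J$ be the product experiment in which $(U_i,V_i)$ has its source law for $i\in J$ and is uniform for $i\notin J$. Put $\omega(\lambda)=Q^{G}(L=\lambda)$, where $G$ is the set determined by $\lambda$. The signs $\zeta_i$, $i\in G$, are determined by $\lambda$, so
\[
P^*(L=\lambda,T_{G^c}=t)=N^{-|G^c|}\,\omega(\lambda)\Big\langle\prod_{i\notin G}\nu_{t_i}(\zeta_i)\Big\rangle_\lambda .
\]
By Lemma \ref{le:fourier}, the last factor is at most $\sigma(1+\ell^{-7})^n$. As $P\le4^qP^*$, for large $n$ we have
\begin{equation}\label{eq:upper}
P(L=\lambda,T_{G^c}=t)\le2^{5\beta n}N^{-|G^c|}\,\omega(\lambda).
\end{equation}
The weights $\omega(\lambda)$ come from $2^n$ different experiments. The obvious bound $2^n$ on their sum is too weak for us, and we improve it by interpolation.

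\begin{Lemma}\label{le:norm}
$\log\sum_\lambda\omega(\lambda)\le\beta n(3\log\ell+5)$.
\end{Lemma}
\begin{proof}
Consider the polynomial
\[
p(s)=\sum_\lambda\omega(\lambda)\Big\langle\prod_{i\notin G}\big(1-s+s\nu(\zeta_i)\big)\Big\rangle_\lambda=\sum_{j=0}^np_js^j .
\]
We must bound $p_0$. Averaging Lemma \ref{le:fourier} over the $t_i$ gives $|p_j|\le\sigma\binom nj\ell^{-7j}p_0$. For $0<s\le1$, run the product experiment with each $(U_i,V_i)$ drawn from the density $1-s+s\nu$. This density is at least $s\nu$, so the probability of $\lambda$ is at least $s^n$ times its term in $p(s)$. Hence $0\le p(s)\le s^{-n}$.

Let $r=\beta n$, and let $\tilde p$ be the part of $p$ of degree at most $r$. For $j>r$ we have $\binom nj\le(e/\beta)^j$. So on $[1-\beta,1]$,
\[
|\tilde p(s)|\le(1-\beta)^{-n}+\sigma p_0(e\ell^{-7}/\beta)^r .
\]
Express $p_0=\tilde p(0)$ by Lagrange interpolation at the nodes $1-j/n$, $0\le j\le r$. The weight of node $j$ has absolute value at most $n^r/(j!(r-j)!)$, and these bounds sum to $(2n)^r/r!\le(2e/\beta)^r$. Thus
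\[
p_0\le(2e/\beta)^r(1-\beta)^{-n}+\sigma(2e^2/\ell)^rp_0 .
\]
Since $\sigma=O(n)$, the last term is at most $p_0/2$ for large $n$. Rearranging and taking logarithms proves the lemma.
\end{proof}

Put $\Omega=(A,\Pi,K,G,U_G,V_G)$.

\begin{Lemma}\label{le:couple}
On an extension of the probability space, there is a sequence $\tilde T_{G^c}$ such that $(\Omega,\tilde T_{G^c})$ has the law of $(\Omega,T'_{G^c})$, and
\[
\Ex|\{i\notin G:\tilde T_i\ne T_i\}|\le4n\sqrt{\beta\log\ell}.
\]
\end{Lemma}
\begin{proof}
The variable $\Omega$ is a function of $L$. By \eqref{eq:upper}, Jensen's inequality and Lemma \ref{le:norm},
\begin{equation}\label{eq:T}
\Dv(T_{G^c}|\Omega)\le\Dv(T_{G^c}|L)\le5\beta n+\Ex\log\frac{\omega(L)}{P(L)}\le4\beta n\log\ell .
\end{equation}
Next put $\Xi_1=(\Xi_0,K,U,V)$. Under the source law, $B$ is independent of $(U,V)$. The chain rule and Lemma \ref{le:cost} therefore give $\Dv(B_{F^c}|\Xi_1)\le\Dv(W_{F^c}|\Xi_0,K)\le3cn$.

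View $B_i$ as a string of $N/2$ bits. Then $T_i'$ amounts to a uniform location in this string, together with the bit there, and the locations are independent of $(\Xi_1,B)$. Shearer's inequality \cite{Shearer} states that an independent random set containing each coordinate with probability $p$ retains on average at least a fraction $p$ of the joint entropy. With $p=2/N$, it gives $\Dv(T'_{F^c}|\Xi_1)\le6cn/N$. By Lemma \ref{le:few}, $H(G|\Xi_1)\le nh_2(4\ell^{-4})$. As $\Omega$ is a function of $(\Xi_1,G)$,
\begin{equation}\label{eq:Tprime}
\Dv(T'_{G^c}|\Omega)\le6cn/N+nh_2(4\ell^{-4})\le4\beta n\log\ell .
\end{equation}

By Marton's inequality \cite{Marton}, a law on at most $n$ coordinates, at divergence $\delta$ from a product law, can be coupled to that product law with mean Hamming distance at most $\sqrt{n\delta}$. Given $\Omega$, couple the laws of $T_{G^c}$ and $T'_{G^c}$ through the uniform law, and draw $\tilde T_{G^c}$ from this coupling given $T_{G^c}$. The claim follows from \eqref{eq:T}, \eqref{eq:Tprime} and the concavity of the square root.
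\end{proof}

\subsection{Comparison with a second eavesdropper}
Let $E$ consist of $(\Pi,G,U_G,V_G,T'_{G^c})$ and all strings in $A$ except $A_{i,T'_i}$, $i\notin G$.

\begin{Lemma}\label{le:second}
$I(K;K'|E)\le(1+5\beta)n$.
\end{Lemma}
\begin{proof}
Let $\mathsf e$ be a value of $E$ whose set component is $J$. Let $Q(k,k',\mathsf e)$ be the probability under $Q^J$ that the keys are $k,k'$ and that the other components of $E$, formed with $J$ in place of $G$, agree with $\mathsf e$. No condition is placed on $G$. There are $2^n$ sets $J$, so $Q$ has total mass at most $2^n$. As $(K,K',E)$ is a function of $L$, summing \eqref{eq:upper} gives $P(k,k',\mathsf e)\le2^{5\beta n}Q(k,k',\mathsf e)$.

Under $Q^J$, condition on $U_J$, $V_J$, $T'_{J^c}$ and the listed strings. Then $f^{\pi,k}$ depends only on $U_{J^c}$ and the missing strings. Since $T_i'\notin B_i$, Bob observes none of the missing strings, so $g^{\pi,k'}$ depends only on $(V_{J^c},B)$. These two groups are conditionally independent. Hence $Q(k,k'|\mathsf e)$ is a product law, and
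\[
I(K;K'|E)\le\Ex\log\frac{P(K,K'|E)}{Q(K,K'|E)}\le5\beta n+\Ex\log\frac{Q(E)}{P(E)}\le5\beta n+n .\qedhere
\]
\end{proof}

Define $\tilde E$ like $E$, with $\tilde T$ in place of $T'$. By Lemma \ref{le:couple}, $(K,\tilde E)$ has the law of $(K,E)$. Lemma \ref{le:second} then gives
\begin{equation}\label{eq:last1}
H(K|\tilde E)\le H(K|K')+(1+5\beta)n .
\end{equation}
It remains to see that Eve almost knows $\tilde E$. Let
\[
\Delta=\{i\in F:\hat S_i\ne S_i\}\cup(G\setminus F)\cup\{i\notin G:\tilde T_i\ne T_i\}.
\]
Give her the four sets $F_1,F_2,G,\Delta$ and the values $S_\Delta$ and $\tilde T_{\Delta\setminus G}$. For $i\in G\cup\Delta$, she now knows $S_i$, and hence $(A_i,W_i)$ by (S1). For every other $i$, we have $\tilde T_i=T_i$, and the required strings are part of $Z_i$. So she can compute $\tilde E$. By Lemmas \ref{le:decode}, \ref{le:few} and \ref{le:couple},
\begin{equation}\label{eq:last2}
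H(\tilde E|Z^n,\Pi)\le4n+(\ell+m)\Ex|\Delta|\le4n+n(\ell+m)\big(5\ell^{-2}+4\ell^{-4}+4\ell^{-3/2}\sqrt{\log\ell}\big).
\end{equation}
For large $\ell$, this is at most $4.5n$. Since $H(K|Z^n,\Pi)\le H(\tilde E|Z^n,\Pi)+H(K|\tilde E)$, adding \eqref{eq:last1} and \eqref{eq:last2} proves \eqref{eq:goal}.

\section{The Achievability}\label{se:ach}
The parties use the link to find the pointer, and take the key from the string it selects. They treat each source symbol as follows.

\emph{Finding the pointer}: Write $\zeta(U,V)=(\zeta',\zeta'')$ as in \eqref{eq:signs}. Alice prepares the $m$-qubit state
\[
\mathsf H\,\mathrm{diag}(\zeta'')\,\mathsf H\,\mathrm{diag}(\zeta')\,\mathsf H\ket0
\]
and measures it to obtain $\hat T$. Each diagonal operator is applied as in \cite{BCW}. Controlled on the index $j$, Alice writes $U_j$ into $b+1$ further qubits and sends both registers. Bob applies the phase $\gamma(U_j,V_j)$ and returns them, and Alice erases $U_j$. The link carries $4(m+b+1)\le600\log\ell$ qubits in total.

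\emph{Forming a raw key}: Alice announces $\hat T$, and Bob announces whether $\hat T\in B$. Call these $m+1$ bits $\Pi_0$. Both parties set $K_0=A_{\hat T}$ if $\hat T\in B$, and $K_0=0^\ell$ otherwise. They always agree.

\emph{Key rate}: Standard Gaussian variables with correlation $x$ have signs with correlation $(2/\pi)\arcsin x$. The amplitude of $\ket T$ therefore has mean
\[
\frac1N\sum_{r,s}\mathsf H_{sr}\,\Ex\big[\sgn\varphi_r\,\sgn(\mathsf H\varphi)_s\big]=\frac2{\pi N}\sum_{r,s}\mathsf H_{sr}\arcsin\mathsf H_{sr}\ge\frac2\pi .
\]
So $\Pr\{\hat T=T\}\ge4/\pi^2$. As $B$ is independent of $(T,\hat T)$, the event $\{\hat T=T\in B\}$ has probability $p\ge2/\pi^2>1/5$. This event is determined by $(Z,\Pi_0)$, and $K_0=S$ on it. By (S1), $H(S|Z,\Pi_0)\ge\ell-m-1$, and the complementary event contributes at most $(1-p)\ell$ to this entropy. Hence
\begin{equation}\label{eq:ach}
H(K_0|Z,\Pi_0)\ge \ell/5-m-1>\ell/6 .
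\end{equation}
By \eqref{eq:AC}, $C_q(600\log\ell)\ge\ell/6$. This completes the proof of Theorem \ref{th:main}.

\section{Discussions}
At link rate $R=600\log\ell$, the separation-based scheme obtains at most $6+R$ bits from our source. By \eqref{eq:classical}, so does every scheme that first converts the quantum link into a classical secure link of the same rate. The joint scheme obtains at least $2^{R/600}/6$ bits. Its qubits serve only to compute a pointer that Eve already knows. Computing the pointer in public would expose so much of $(U,V)$ that Eve could find the true entry in her table, and with it the key.

The gain needs communication in both directions. Suppose that only Alice transmits, as in \cite{CK}, sending a public message $\Pi$ and a register $\mathsf Q$ of $q$ qubits. Holevo's bound gives $I(K;\mathsf Q|Y^n,\Pi)\le q$, so
\[
H(K|Z^n,\Pi)-H(K|K')\le I(K;Y^n|\Pi)-I(K;Z^n|\Pi)+q .
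\]
By the converse in \cite{AC}, the key rate is then at most the one-way capacity plus $R$. On the other hand, with two-way public discussion, the link itself may point in one direction. It can distribute ebits before the sources are observed, and teleportation does the rest.

Theorem \ref{th:zero} explains why we could not use the usual converse bounds. It shows that $I(X;Y|Z)+R$ bounds $C_q(R)$, so $I(X;Y|Z)$ cannot distinguish a quantum link from a classical one. Our proof instead uses the product form \eqref{eq:product} throughout, and the factor $4^q$ in it is harmless only at small link rates.

The sources are designed to exhibit the effect. Their alphabets grow very quickly with $\ell$, and the constants are not optimized. We have not determined $C_q(R)$ in general. We also do not know whether a single finite source can have $(C_q(R)-C)/R\to\infty$ as $R\to0$.

\section{Conclusion}
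We have considered key generation from classical sources, unlimited public discussion and a secure quantum link. For degraded sources and sources of zero capacity, each qubit adds one bit of key. For the sources constructed here, the key rate is exponential in the link rate used, while a classical secure link adds only its own rate. The same construction shows that the contribution of one independent ebit to the distillable key of a quantum state is unbounded.

\appendices
\section{Proofs of Theorem \ref{th:ppt} and Corollary \ref{co:eps}}
We protect the source of Theorem \ref{th:main} by a shield, as in \cite{HHHO}, built from the twisted swap of \cite{HPHH}. The upper bound uses the partial transposition argument of \cite{BCHW}. We write $\Gamma$ for transposition on Bob's side.

\emph{The state}: Let $\Theta$ be the set of labels $\theta=(z,s)$ with $P(z)>0$ and $s\in\{\pm1\}^{\mathcal X\times\mathcal Y}$. Give $z$ its source law, and let $s$ be uniform and independent of $z$. Put
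\[
\ket{\psi_\theta}=\sum_{x,y}s_{xy}\sqrt{P(x,y|z)}\ket x\ket y,\qquad \psi_\theta=\ket{\psi_\theta}\bra{\psi_\theta}.
\]
The mean of $\psi_\theta$ over $s$ is the diagonal state $\delta_z$ with entries $P(x,y|z)$.

The shield has $r$ pairs of $M$-dimensional registers for each label, where $M\ge2$ is a power of two. Each pair is split between Alice and Bob, and $J_\theta$ denotes the group of pairs that belongs to $\theta$. On one pair, define
\[
\mathsf V=\sum_{i,j\in\mathbb F_2^{\log M}}(-1)^{i\cdot j}\ket{ij}\bra{ji}.
\]
This is a Hermitian unitary of trace zero, and $|\mathsf V^\Gamma|=\sqrt M\sum_i\ket{ii}\bra{ii}$ is diagonal. Let $\mathsf V_j$ act on pair $j$, and let $\mu$ be the maximally mixed state of the shield. Define
\[
\tau_\theta=\mu\prod_{j\in J_\theta}(\id+\mathsf V_j),\qquad \Lambda=\id\otimes\mu\Big[\prod_{\text{all }j}(\id+|\mathsf V_j^\Gamma|)-\id\Big].
\]
Each $\tau_\theta$ is a state. The operator $\Lambda\ge0$ is diagonal, with trace $|\mathcal X||\mathcal Y|((1+M^{-1/2})^{r|\Theta|}-1)$. Put $1-\varepsilon=1/(1+\Tr\Lambda)$, so that $\varepsilon=O(M^{-1/2})$ for fixed $\ell$ and $r$. Our state is
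\[
\rho=\sum_zP(z)\rho_z,\qquad \rho_z=(1-\varepsilon)\big(\Ex_s[\psi_\theta\otimes\tau_\theta]+\Lambda\big).
\]
We have $\|\psi_\theta^\Gamma\|_\infty\le1$, and Hermitian operators satisfy $O\otimes O'\ge-|O|\otimes|O'|$. Expanding the product in $\tau_\theta$ therefore gives $\psi_\theta^\Gamma\otimes(\tau_\theta^\Gamma-\mu)\ge-\Lambda$. It follows that
\begin{equation}\label{eq:PT}
\rho_z^\Gamma=(1-\varepsilon)\,\delta_z\otimes\mu+\varepsilon\chi_z
\end{equation}
for some state $\chi_z$. In particular, $\rho$ is PPT.

\emph{Upper bound}: Take protocols that distill key from $\rho$ at rate $R_K$. By measuring her purification, Eve can obtain an i.i.d.\ sequence $\bar Z^n$ with law $P_Z$, given which the state is $\bigotimes_i\rho_{\bar Z_i}$. Thus $H(K|\bar Z^n,\Pi)-H(K|K')\ge nR_K-o(n)$. Replace Bob's Kraus operators by their complex conjugates, which transposes his measurement operators. The resulting protocol, run on $\bigotimes_i\rho^\Gamma_{\bar Z_i}$, gives the same law of $(\bar Z^n,\Pi,K,K')$.

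We simulate this input from the classical source, using \eqref{eq:PT}. Alice publicly marks each symbol independently with probability $\varepsilon$. For an unmarked symbol, the parties write $X_i,Y_i$ into their registers and add maximally mixed shields, and we set $\bar Z_i=Z_i$. For a marked symbol, Alice draws a fresh $\bar Z_i$, prepares $\chi_{\bar Z_i}$ and sends Bob his part over the link. They abort if there are more than $2\varepsilon n$ marks, which changes the key entropies by $o(n)$.

The marks have entropy $nh_2(\varepsilon)$, and given the marks, Eve's observations of marked symbols are independent of everything used. The link rate is $O(\varepsilon\log M)$, which is below $\ell^{-3}$ for large $M$. By \eqref{eq:AC} and Theorem \ref{th:main}, $R_K-h_2(\varepsilon)\le6$. Hence $K_D(\rho)\le7$.

\emph{Lower bound}: Measuring all the commuting operators $\mathsf V_j$ on $\tau_\theta$ gives $+1$ on $J_\theta$ and independent fair signs elsewhere. Let $\tau^\circ_\theta$ be $\tau_\theta$ conditioned on $J_\theta$ being the only group whose signs are all $+1$. These states have orthogonal supports. The state $\rho^\circ=\sum_\theta P(\theta)\psi_\theta\otimes\tau^\circ_\theta$ is within trace distance $|\Theta|2^{-r}+\varepsilon$ of $\rho$.

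A purification of $\rho^\circ$ is $\sum_\theta\sqrt{P(\theta)}\ket{\psi_\theta}\ket{\tau_\theta^\circ}\ket\theta$, where $\ket{\tau_\theta^\circ}$ purifies $\tau_\theta^\circ$. Discarding the shield removes all terms with two different labels. If the parties then measure $X$ and $Y$, the outcomes have law $P_{XY|z}$ given $\theta$. So Eve's system $\mathsf E$ can be prepared from $Z$ alone.

The parties now run the scheme of Section \ref{se:ach} by teleportation, and obtain raw keys $K_0,K_0'$. For $\rho^\circ$, \eqref{eq:ach} gives
\[
H(K_0|\mathsf E,\Pi_0)-H(K_0|K_0')\ge\ell/5-m-1>\ell/6 .
\]
For any input state, the left side is an achievable key rate \cite{DW}. Choose $r$ large, and then $M$ large. By Uhlmann's theorem, $\rho$ and $\rho^\circ$ then have arbitrarily close purifications. Conditional entropy is continuous uniformly in the dimension of the conditioning system \cite{AF}, and $K_0$ has $\ell$ bits. So the left side exceeds $\ell/6$ for $\rho$ as well. This proves Theorem \ref{th:ppt}.

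\emph{Proof of Corollary \ref{co:eps}}: Let $p=\epsilon/(600\log\ell)$. Dilute the source so that all three parties see a symbol of it with probability $p$, and a blank otherwise. Dilute the state to $p\rho+(1-p)\ket{\bot\bot}\bra{\bot\bot}$, where $\ket\bot$ is a new local basis vector. This state is still PPT, and Eve can determine the blanks from her purification.

With public coins, $(p+o(1))n$ original copies simulate $n$ diluted copies, up to vanishing error. So the capacities without a link are at most $7p\le\epsilon$. In the other direction, the parties can discard the blanks and use $600p\log\ell=\epsilon$ qubits or ebits per diluted copy. This gives key at rate at least $p\ell/6$, which exceeds $1/\epsilon$ for large $\ell$.

\section{Proof of Theorem \ref{th:zero}}
We use the positivity criterion of Gohari, G\"unl\"u and Kramer \cite[Theorem 4]{GGK}, applied to the two sequences $(k,k')$ and $(k',k)$. It implies that a source $\mu(k,k',e)$ of zero capacity, with Eve observing $e$, satisfies
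\begin{equation}\label{eq:GGK}
\sum_e\sqrt{\mu(k,k,e)\,\mu(k',k',e)}\le\sqrt{\mu(k,k')\,\mu(k',k)}\qquad\text{for all }k,k' .
\end{equation}
A similar pairwise inequality is turned into a relative entropy bound, for a class of quantum states, in \cite{BHP}. Define
\[
\mathcal N(\mu)=\Big(\sum_e\Big(\sum_k\sqrt{\mu(k,k,e)}\Big)^2\Big)^{1/2}.
\]
Summing \eqref{eq:GGK} over $k,k'$ and using the arithmetic--geometric mean inequality gives $\mathcal N(\mu)\le1$.

Take an $(n,q)$ protocol, with the link replaced by ebits. Let $\mu$ be the law of $(K,K',E)$ under the source $Q$, where now $E=(Z^n,\Pi)$. Let $\mu_j$ be this law when the ebits are replaced by the product state $\ket{jj}$, $1\le j\le2^q$. With a product state, the protocol can be simulated by private randomness and public discussion. So $\mu_j$ has zero capacity, and $\mathcal N(\mu_j)\le1$.

Each outcome probability is a positive semidefinite quadratic form in the initial vector $2^{-q/2}\sum_j\ket{jj}$. The triangle inequality gives $\sqrt\mu\le2^{-q/2}\sum_j\sqrt{\mu_j}$ pointwise. By Minkowski's inequality, $\mathcal N(\mu)^2\le2^q$.

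Now take protocols that achieve $R_K$ under $P$, and let $\alpha>D(P\|Q)$. Let $\mathcal G$ be the event that $K=K'$ and that the source sequences satisfy $P^n\le2^{n\alpha}Q^n$. Then $P(\mathcal G)\to1$. The law $\mu'$ of $(K,K',E)$ given $\mathcal G$ satisfies $\mu'\le2^{n\alpha}\mu/P(\mathcal G)$. Shannon entropy is at most R\'enyi entropy of order $1/2$, so Jensen's inequality gives
\[
H_{\mu'}(K|E)\le\log\mathcal N(\mu')^2\le n\alpha+q-\log P(\mathcal G).
\]
Removing the conditioning costs $o(n)$, and hence $R_K\le\alpha+R$. For the last statements of the theorem, take $Q=P$ or $Q=P_ZP_{X|Z}P_{Y|Z}$, and recall that degraded sources have $C=I(X;Y|Z)$ \cite{AC,Maurer}.

\end{document}
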